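# Optimally weighted symmetric tensor hierarchies for the completely positive cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong approximated the cone of $n\times n$ completely positive matrices by summing the slices of a symmetric tensor of order $r+2$ whose slices are doubly nonnegative. We keep the constraints on the tensor and sum the slices with nonnegative weights that depend only on $n$ and $r$. For all $n\ge5$ and $r\ge1$, we show that the best worst-case relative error in the entrywise $\ell_1$ norm lies between $(c/r)\exp(-Cr/n)$ and $(C/r)\exp(-cr/n)$, where $c,C>0$ are absolute constants. Explicit weights achieve the upper bound. In contrast, weights improve the polyhedral hierarchy by at most a constant factor. For $r\ge n\ge5$, general sums of squares with the same class of weights still have error at least $r^{-C}\exp(-Cr/n)$. As an application, the least level at which fixed weights give relative accuracy $\epsilon\in(0,1]$ on all standard quadratic programs in $n\ge5$ variables is $\Theta(n\log(1+1/(n\epsilon)))$.

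Keywords: Completely positive cone, Symmetric tensor, Multiplier, Convergence rate

Mathematics Subject Classification: 90C20, 90C22, 90C25

## 1 Introduction

The *completely positive cone* $\mathcal C_n$ is generated by the matrices $xx^T$ with $x\in\mathbb R^n_+$. Its dual $\mathcal C_n^*$ consists of the *copositive* matrices, the symmetric $M$ with $x^TMx\ge0$ on $\mathbb R^n_+$. Linear optimization over these cones expresses standard quadratic programs [BK02], the stability number [dKP02], and many mixed-binary quadratic programs [Bur09]. In computations the cones are therefore replaced by tractable approximations.

Dong [Don13] constructed two outer approximations of $\mathcal C_n$ by summing the matrix slices of a symmetric tensor of order $r+2$. Nonnegative slices give a polyhedral cone $\mathcal T_n^r$, and doubly nonnegative slices give a cone $\mathcal{TD}_n^r$. His main theorems identify their duals with the cones of de Klerk and Pasechnik [dKP02] and of Peña, Vera and Zuluaga [PVZ07]. It follows that both hierarchies converge to $\mathcal C_n$.

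We ask how much is gained by using a weighted sum of the slices. This changes neither the variables nor the conic constraints. On the copositive side it replaces Pólya's multiplier $(z_1+\cdots+z_n)^r$ by another form with nonnegative coefficients, the same for all matrices. Let $\epsilon^*(n,r)$ be the infimum, over all weights, of the worst-case relative $\ell_1$ error of the semidefinite hierarchy. Our main result (Theorems 2 and 3) is that
$$
\frac cr\exp(-Cr/n)\ \le\ \epsilon^*(n,r)\ \le\ \frac Cr\exp(-cr/n)\qquad(n\ge5,\ r\ge1), \tag{1}
$$
with absolute constants $c,C>0$. To our knowledge, the worst-case bounds in the literature on multiplier hierarchies are all polynomial in $1/r$, even when arbitrary sums of squares are allowed. Our constants are large, and we claim no practical gain at small $r$.

Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 defines the weighted tensor cones and extends Dong's duality relations to them. Sections 5 and 6 prove the two sides of (1). Section 7 treats the polyhedral and sum-of-squares hierarchies, and Section 8 gives the application to standard quadratic programs.

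## 2 Notation

We write $\mathcal S_n$, $\mathcal S_n^+$ and $\mathcal N_n$ for the symmetric, positive semidefinite, and symmetric nonnegative $n\times n$ matrices. The doubly nonnegative cone is $\mathcal D_n=\mathcal S_n^+\cap\mathcal N_n$, with dual $\mathcal D_n^*=\mathcal S_n^++\mathcal N_n$. The unit vectors are $e_i$, their sum is $e$, and $E=ee^T$. The symbol $\circ$ denotes the entrywise product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\operatorname{dist}$ refers to $\|\cdot\|_1$.

For $m\in\mathbb Z_+^n$ put $|m|=\sum m_i$, $m!=\prod m_i!$ and $z^m=\prod z_i^{m_i}$. Let $\mathbb I^n(r)=\{m\in\mathbb Z_+^n:|m|=r\}$. A *multiplier* of degree $r$ is a nonzero form $p=\sum_{m\in\mathbb I^n(r)}p_mz^m$ with all $p_m\ge0$.

The Horn matrix $H$ is the $5\times5$ circulant with first row $(1,-1,1,1,-1)$. It is copositive and lies outside $\mathcal D_5^*$ [HN63]. Hence $(x\circ x)^TH(x\circ x)$ is not a sum of squares [Par00]. For $n\le4$ one has $\mathcal C_n^*=\mathcal D_n^*$ [Dia62], so the lower bound in (1) needs $n\ge5$.

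## 3 Multiplier hierarchies for the copositive cone

The cone of forms
$$
\mathcal E_{n,r}=\Big\{\sum_{m\in\mathbb I^n(r)}z^m\,z^TA_mz\ \Big|\ A_m\in\mathcal D_n^*\Big\}
$$
is closed [Don13, Section 3]. For a multiplier $p$ of degree $r$, define
$$
\begin{aligned}
\mathcal C_n^r(p)&=\{M\mid p(z)\,z^TMz\text{ has nonnegative coefficients}\},\\
\mathcal Q_n^r(p)&=\{M\mid p(z)\,z^TMz\in\mathcal E_{n,r}\},\\
\mathcal K_n^r(p)&=\{M\mid p(x\circ x)\,(x\circ x)^TM(x\circ x)\text{ is a sum of squares}\}.
\end{aligned}
$$
These closed convex cones satisfy $\mathcal N_n\subseteq\mathcal C_n^r(p)\subseteq\mathcal Q_n^r(p)\subseteq\mathcal K_n^r(p)\subseteq\mathcal C_n^*$. The *error* of any one of them, $\mathcal A$, is
$$
\operatorname{err}\mathcal A=\min\{\epsilon\ge0\mid M+\epsilon E\in\mathcal A\text{ for all }M\in\mathcal C_n^*\text{ with }\|M\|_\infty\le1\}.
$$

The choice $p=(e^Tz)^r$ gives the cones of [dKP02], [PVZ07] and [Par00], respectively. For this choice, Bomze and de Klerk [BK02] proved an $O(1/r)$ bound for the polyhedral cones. Parrilo's cones correspond to the sum-of-squares hierarchy on the sphere. In fixed dimension, Fang and Fawzi [FF21] proved the rate $O(r^{-2})$ for that hierarchy, and the rate $O(r^{-4})$ is announced in [BGH+26].

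The closest earlier construction is due to Vargas, Vera and Dickinson [VVD25], who introduced arbitrary multipliers in this setting. They study the nonconvex union of the cones $\mathcal Q_n^r(p)$ over all $p$, so their multiplier depends on $M$; see also [BV26]. We fix $p$ in advance, which keeps the cone convex.

A fixed multiplier cannot have zero error when $n\ge5$, because $\mathcal C_n^*$ is then not a spectrahedral shadow [BKT22]. Earlier obstructions of this kind were obtained by diagonal scaling, by Reznick [Rez05] for Hilbert's 17th problem and in [DDGH13] for Parrilo's cones. Theorems 3 and 4 make this scaling idea quantitative.

## 4 Weighted tensor hierarchies and their duals

A symmetric tensor $Z$ of order $r+2$ and dimension $n$ has one free entry $Z_m$ for each $m\in\mathbb I^n(r+2)$, where $m_i$ counts the occurrences of the index $i$. It defines a linear functional on forms of degree $r+2$ by $L_Z(z^m)=Z_m$. Its slices are the matrices $Z^m=L_Z(z^mzz^T)$ for $m\in\mathbb I^n(r)$. Put
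$$
\mathbf{Collapse}_p(Z)=\sum_{m\in\mathbb I^n(r)}p_mZ^m=L_Z(p\,zz^T),
$$
and define
$$
\begin{aligned}
\mathcal T_n^r(p)&=\{\mathbf{Collapse}_p(Z)\mid Z\ge0\},\\
\mathcal{TD}_n^r(p)&=\{\mathbf{Collapse}_p(Z)\mid Z^m\in\mathcal D_n\text{ for all }m\}.
\end{aligned}
$$
Dong's cones are the case $p=(e^Tz)^r$. The tensor $Z_m=x^m$ collapses to $p(x)xx^T$, so both cones contain $\mathcal C_n$ when all $p_m>0$.

**Proposition 1.** *For every multiplier $p$,*
$$
\mathcal T_n^r(p)^*=\mathcal C_n^r(p),\qquad\mathcal{TD}_n^r(p)^*=\mathcal Q_n^r(p).
$$
*Moreover, $\operatorname{err}\mathcal Q_n^r(p)$ is the least $\epsilon$ such that $\operatorname{dist}(X,\mathcal C_n)\le\epsilon\|X\|_1$ for all $X\in\mathcal{TD}_n^r(p)$. The same holds for $\mathcal C_n^r(p)$ and $\mathcal T_n^r(p)$.*

*Proof.* We have $\langle M,\mathbf{Collapse}_p(Z)\rangle=L_Z(p\,z^TMz)$. The slices of $Z$ are doubly nonnegative exactly when $L_Z\ge0$ on $\mathcal E_{n,r}$. Since that cone is closed, the bipolar theorem gives the second duality. The first follows in the same way from the cone of forms with nonnegative coefficients. The remaining claims follow from $\|X\|_1=\langle E,X\rangle$ and the standard formula
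$$
\operatorname{dist}(X,\mathcal C_n)=\max\{-\langle M,X\rangle\mid M\in\mathcal C_n^*,\ \|M\|_\infty\le1\}.\qquad\square
$$

The unweighted cone $\mathcal T_n^r$ is generated by the matrices $mm^T-\operatorname{Diag}(m)$ with $|m|=r+2$ [Don13, Remark 2]. Each has norm $(r+2)(r+1)$ and is within $r+2$ of $\mathcal C_n$. This recovers the known bound
$$
\operatorname{err}\mathcal C_n^r\big((e^Tz)^r\big)\le\frac1{r+1}. \tag{2}
$$

We call a linear functional $L$ on $\mathbb R[z]$ *slice positive* if $L(z^m)>0$ and $L(z^mu^2)\ge0$ for every monomial $z^m$ and every affine function $u$. The second condition says that $z$ has a positive semidefinite covariance matrix under the functional $f\mapsto L(z^mf)/L(z^m)$. Restricting such an $L$ to forms of degree $r+2$ shows that $L(p\,zz^T)\in\mathcal{TD}_n^r(p)$.

## 5 Weights with exponentially small error

We first bound the negative eigenvalues of a scaled copositive matrix by a value of its quadratic form. This leads to an inequality in which the multiplier is a power series. Truncating the series gives the weights.

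The independence of our constants from $n$ rests on a theorem of Ball and Prodromou.

**Theorem 1** ([BP09]). *For every subspace $V\subseteq\mathbb R^k$ there is a random vector $u$ with values in $V\cap[-1,1]^k$ such that $\mathbb E\,uu^T\succeq\Pi_V$, where $\Pi_V$ is the orthogonal projection onto $V$.*

Write $A=A_+-A_-$ for the spectral decomposition of a symmetric matrix into two positive semidefinite parts. For $M\in\mathcal S_k$, a positive vector $w$, and $W=\operatorname{Diag}(w)$, set
$$
A(w)=W^{1/2}MW^{1/2},\qquad P(w)=W^{-1/2}A(w)_-W^{-1/2},\qquad\pi_i(w)=w_iP(w)_{ii}.
$$
Then $P(w)\succeq0$ and $M+P(w)\succeq0$.

**Lemma 1.** *(i) If $w'$ is obtained from $w$ by multiplying $w_i$ by $4$, then $\pi_i(w)/4\le\pi_i(w')\le4\pi_i(w)$.*

*(ii) If $M$ is copositive, then for every positive vector $x$ and every $t>0$,*
$$
x^TMx\ge\sum_i\pi_i(w)\big(2t-t^2w_i/x_i^2\big).
$$

*Proof.* Let $\Phi(w)=\operatorname{trace}A(w)_-=\sum_i\pi_i(w)$. We claim that for all positive $v,w$,
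$$
\sum_i\pi_i(w)\Big(2-\frac{w_i}{v_i}\Big)\le\Phi(v)\le\sum_i\pi_i(w)\frac{v_i}{w_i}. \tag{3}
$$
After replacing $M$ by $A(w)$ and $v_i$ by $v_i/w_i$, we may assume $w=e$. Put $P=M_-$ and $D=\operatorname{Diag}(v)$. The number $\Phi(v)$ is the maximum of $-\langle\Pi,A(v)\rangle$ over orthogonal projections $\Pi$. The upper bound follows from $-A(v)\preceq D^{1/2}PD^{1/2}$.

For the lower bound we may assume $P\ne0$. Write $P=USU^T$ with $U^TU=I$ and $S$ positive diagonal, so that $U^TMU=-S$. With $J=U^TD^{-1}U$, the matrix $D^{-1/2}UJ^{-1}U^TD^{-1/2}$ is an orthogonal projection. Hence
$$
\Phi(v)\ge\langle J^{-1},S\rangle\ge\langle2I-J,S\rangle=\langle P,2I-D^{-1}\rangle,
$$
which proves (3).

For (i), apply (3) to $w,w'$ in both orders. The difference $\Phi(w')-\Phi(w)$ lies in both $[\frac34\pi_i(w),3\pi_i(w)]$ and $[\frac34\pi_i(w'),3\pi_i(w')]$, and the claim follows.

For (ii), let $A=A(x\circ x)$. If $u\in[-1,1]^k$, copositivity at $e+u$ and $e-u$ gives $e^TAe\ge-u^TAu$. Theorem 1, applied to the range of $A_-$, yields
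$$
x^TMx=e^TAe\ge\operatorname{trace}A_-=t\,\Phi(x\circ x/t).
$$
Now use the lower bound in (3). □

Our multiplier is built from
$$
\theta(t)=\prod_{k\ge1}(1+2^{-k}t)=\sum_{j\ge0}\theta_jt^j=1+t+\frac{t^2}3+\frac{t^3}{21}+\cdots.
$$
Put $s_j=2^j-1$. The equation $\theta(2t)=(1+t)\theta(t)$ gives $\theta_{j-1}=s_j\theta_j$. Together with $s_{j+1}=2s_j+1$, this implies
$$
\sum_j\theta_jt^j(s_j-t)=0,\qquad\sum_j\theta_jt^j(s_j-t)^2=(t^2+t)\theta(t). \tag{4}
$$
Thus, if $j$ is drawn with probability proportional to $\theta_jt^j$, then $s_j$ is an unbiased estimate of $t$ with bounded relative variance for $t\ge1$. In the next proof, one such draw per coordinate selects a scaling $w$, and $K$ further draws make the covariance small enough for Lemma 1 to absorb it.

Geometrically spaced factors go back to Newman's approximation of $|x|$ [New64], and the estimate $2^j-1$ appears in Morris's counter [Mor78]. Conditioning to reduce covariances is a known rounding technique [BRS11].

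Let $F(z)=\prod_i\theta(z_i)=\sum_m\theta_mz^m$, where $\theta_m=\prod_i\theta_{m_i}$, and fix $K=8000$. Functionals act on power series term by term.

**Lemma 2.** *Let $L$ be slice positive, with $L(z^m)\le\kappa^{|m|+1}m!$ for some $\kappa$ and all $m$. Then for every $M\in\mathcal C_n^*$,*
$$
L\Big(F^{K+1}\big(z^TMz+6\operatorname{trace}M\big)\Big)\ge0.
$$

*Proof.* All series below converge absolutely. Indeed, $\theta_j\le2^{-j(j-1)/2}$, the moments of $L$ grow at most factorially up to an exponential factor, and all other coefficients grow at most exponentially.

*Step 1: modifying the small coordinates.* Define
$$
(a_0,b_0)=(0,0),\quad(a_1,b_1)=(\tfrac12,1),\quad(a_2,b_2)=(1,\tfrac32),\quad(a_j,b_j)=(1,0)\ \ (j\ge3).
$$
Direct computation gives
$$
\sum_j\theta_jt^j(a_jt+b_j-t)=0,\qquad\sum_j\theta_jt^j(a_jt+b_j-t)^2=t+\tfrac34t^2+\tfrac14t^3=:v(t).
$$
Let $u^m(z)$ be the vector with entries $a_{m_i}z_i+b_{m_i}$. Then
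$$
\sum_m\theta_mz^m\,(u^m)^TMu^m=F\,z^TMz+\sum_iM_{ii}\,v(z_i)\prod_{j\ne i}\theta(z_j).
$$
Since $M_{ii}\ge0$ and $v\le6\theta$ coefficientwise, it suffices to prove that
$$
S:=\sum_m\theta_mL\big(F^Kz^m\,(u^m)^TMu^m\big)\ge0.
$$

*Step 2: a bound for each slice.* Fix $m\ne0$; the term $m=0$ vanishes. The vector $u=u^m$ is zero outside the support of $m$, so in this step we restrict $u$ and $M$ to that support. Take $w_i=4^{m_i}$ there. Write $P=P(w)$ and $\pi_i[m]=\pi_i(w)$, and put $\pi_i[m]=0$ when $m_i=0$.

For $\omega=(m^1,\dots,m^K)\in(\mathbb Z_+^n)^K$, put
$$
\theta_\omega=\prod_k\theta_{m^k},\qquad z^\omega=\prod_kz^{m^k},\qquad\hat z_i=\frac1K\sum_ks_{m_i^k}.
$$
Then $\sum_\omega\theta_\omega z^\omega=F^K$, and (4) gives
$$
\sum_\omega\theta_\omega z^\omega(z-\hat z)(z-\hat z)^T=\frac{F^K}K\operatorname{Diag}(z\circ z+z). \tag{5}
$$

Fix $\omega$, and let $z^\mu=z^mz^\omega$ and $\hat u=u(\hat z)$. Under the functional $\tilde L(f)=L(z^\mu f)/L(z^\mu)$, the vector $u$ has a positive mean $x$ and a covariance matrix $\Sigma$ with
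$$
0\preceq\Sigma\preceq\tilde L\big((u-\hat u)(u-\hat u)^T\big).
$$
Since $P\succeq0$ and $M+P\succeq0$,
$$
\tilde L(u^TMu)=x^TMx+\langle M,\Sigma\rangle\ge x^TMx-\tilde L\big((u-\hat u)^TP(u-\hat u)\big). \tag{6}
$$

If $m_i\in\{1,2\}$, then $x_i\ge b_{m_i}$, so $w_i/x_i^2\le8$. If $m_i\ge3$, then $x_i=L(z^{\mu+e_i})/L(z^\mu)$. Slice positivity makes the moments log-convex in each coordinate, so in this case
$$
x_i^{-2}\le L(z^{\mu-2e_i})/L(z^\mu).
$$
Insert these bounds and Lemma 1(ii) into (6), multiply by $\theta_m\theta_\omega L(z^\mu)$, and sum over $\omega$ and $m$. Write $y_m=L(F^Kz^m)$. Using (5) and $0\le a_j\le1$, we obtain for every $t>0$
$$
S\ge(2t-8t^2)T-t^2T_1-T_2/K, \tag{7}
$$
where
$$
\begin{aligned}
T&=\sum_i\sum_m\pi_i[m]\,\theta_my_m,\\
T_1&=\sum_i\sum_{m:\,m_i\ge3}4^{m_i}\pi_i[m]\,\theta_my_{m-2e_i},\\
T_2&=\sum_i\sum_{m:\,m_i\ge1}4^{-m_i}\pi_i[m]\,\theta_m(y_{m+2e_i}+y_{m+e_i}).
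\end{aligned}
$$

*Step 3: shifting the indices.* The shifts in $T_1$ and $T_2$ preserve the support of $m$. By Lemma 1(i), each unit shift of $m_i$ therefore changes $\pi_i[m]$ by a factor of at most $4$.

For $j=m_i\ge3$,
$$
4^j\theta_m=\frac{4^j}{s_js_{j-1}}\,\theta_{m-2e_i}\le\frac{64}{21}\,\theta_{m-2e_i},
$$
so $T_1\le16\cdot\frac{64}{21}T\le49T$. For $j=m_i\ge1$ we have $4^{-j}\theta_m\le8\theta_{m+2e_i}$ and $4^{-j}\theta_m\le\theta_{m+e_i}$, so $T_2\le(16\cdot8+4)T=132T$. With $t=1/57$, inequality (7) gives
$$
S\ge\Big(\frac1{57}-\frac{132}{8000}\Big)T\ge0.\qquad\square
$$

We can now define the weights. For an integer $\ell\ge1$, put $\tau=2^{-\ell}/n$ and
$$
G(z)=F(z/\tau)^{K+1}=\sum_mG_mz^m,\qquad p_{r,\ell}(z)=\sum_{|m|\le r}G_mz^m(e^Tz)^{r-|m|}. \tag{8}
$$
Since $G_0=1$, all coefficients of $p_{r,\ell}$ are positive.

**Theorem 2.** *There is an absolute constant $C_0$ such that for all $n,\ell\ge1$ and $r\ge C_0n\ell$,*
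$$
\operatorname{err}\mathcal Q_n^r(p_{r,\ell})\le9\cdot4^{-\ell}/n.
$$
*Consequently, for all $n,r\ge1$ there is a multiplier $p$ of degree $r$, with positive coefficients, such that*
$$
\operatorname{err}\mathcal Q_n^r(p)\le\frac{18C_0}r\,2^{-r/(C_0n)}.
$$

*Proof.* Let $Z\ne0$ have doubly nonnegative slices, and let $X$ be its collapse with weights $p_{r,\ell}$. Define a functional $L_0$ by
$$
L_0(z^m)=y_m:=\begin{cases}L_Z\big(z^m(e^Tz)^{r+2-|m|}\big),&|m|\le r+2,\\0,&|m|>r+2.\end{cases}
$$
Scale $Z$ so that $y_0=1$. The multinomial theorem gives $0\le y_m\le m!/|m|!$. Also
$$
X=L_0(G\,zz^T),\qquad\|X\|_1=\sum_{|m|\le r}G_my_m\ge1.
$$

We perturb $L_0$ to make it slice positive. Let $u=\alpha_0+\alpha^Tz$. If $|m|\le r$, replacing $\alpha_0$ by $\alpha_0e^Tz$ shows that $L_0(z^mu^2)\ge0$. If $|m|\ge r+2$, then $L_0(z^mu^2)=\alpha_0^2y_m\ge0$. If $|m|=r+1$, then $y_m=\sum_iy_{m+e_i}$, and so
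$$
L_0(z^mu^2)=\sum_iy_{m+e_i}\big((\alpha_0+\alpha_i)^2-\alpha_i^2\big)\ge-\frac{m!}{(r+1)!}\|\alpha\|_2^2.
$$

Let $\nu$ be the law of $n$ independent exponential variables of mean $R=2^\ell/n$. Then $\int z^md\nu=m!R^{|m|}$. Under the normalized measure $z^md\nu$, the coordinates are independent with variances $(m_i+1)R^2$. Hence $\int z^mu^2d\nu\ge m!R^{|m|+2}\|\alpha\|_2^2$. It follows that
$$
L(f)=L_0(f)+\delta\int f\,d\nu,\qquad\delta=\frac1{(r+1)!\,R^{r+3}},
$$
is slice positive. It also satisfies the growth condition of Lemma 2.

Let $M\in\mathcal C_n^*$ with $\|M\|_\infty\le1$. Lemma 2 in the variables $z/\tau$ gives
$$
L(G\,z^TMz)+6n\tau^2L(G)\ge0.
$$
Put $\gamma=\delta(1+R)^2\int G(z)(1+e^Tz)^2d\nu$. Then $L(G\,z^TMz)\le\langle M,X\rangle+\gamma$. For $|m|\in\{r+1,r+2\}$ we have $y_m\le\delta(R+R^2)\int z^md\nu$, so $L(G)\le\|X\|_1+\gamma$. Therefore
$$
-\langle M,X\rangle\le\gamma+6n\tau^2(\|X\|_1+\gamma). \tag{9}
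$$

It remains to bound $\gamma$. Splitting the product for $\theta$ after $\lceil\log_2(1+t)\rceil$ factors gives $\theta(t)\le3(1+t)^{1+\log_2(1+t)}$ for $t\ge0$. Thus $\log\theta(4^\ell\xi)=O(\ell^2+\log^2(1+\xi))$ for $\xi\ge0$. So there is an absolute $C_1>0$ with
$$
\int_0^\infty\theta(4^\ell\xi)^{K+1}(1+\xi)^2\exp(-\xi)\,d\xi\le2^{C_1\ell^2}.
$$
Substitute $z=R\xi$ and use $1+e^Tz\le(1+R)\prod_i(1+\xi_i)$. This gives $\gamma\le\delta(1+R)^42^{C_1n\ell^2}$.

Take $C_0=C_1+10$. Since $r\ge3n$, we have $(r+1)!\ge n^{r+1}$, and hence $\delta\le n^22^{-\ell(r+3)}$. Thus
$$
\gamma\le16n^2\,2^{\ell+C_1n\ell^2-\ell r}\le4^{-\ell}/n=n\tau^2\le\tfrac14.
$$
Now (9) gives $-\langle M,X\rangle\le9n\tau^2\|X\|_1$, and Proposition 1 proves the first claim.

For the second claim, use (2) if $r<C_0n$. Otherwise take $\ell=\lfloor r/(C_0n)\rfloor$ and use $r/n\le C_0(\ell+1)\le C_02^\ell$. □

*Remark 1.* The cone $\mathcal{TD}_n^{r+r'}(pp')$ lies in both $\mathcal{TD}_n^r(p)$ and $\mathcal{TD}_n^{r'}(p')$. Multiplying the multipliers of degrees $1,2,4,\dots,2^k$ from Theorem 2 therefore gives a nested hierarchy, indexed by $k$, that satisfies the upper bound in (1) with different absolute constants.

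## 6 Optimality of the weights

Given any multiplier, we find a scaling at which a single monomial dominates in many blocks of five variables. In each of these blocks we place a copy of the following functional.

**Lemma 3.** *There are constants $\eta>0$ and $\Gamma\ge1$, and a linear functional $\Lambda$ on Laurent polynomials in five variables, such that $\Lambda(1)=1$ and $\Lambda(z^THz)=-\eta$. Moreover, for all $\mu\in\mathbb Z^5$, all $i$ and all affine $u$,*
$$
\Lambda(z^\mu)>0,\qquad\Lambda(z^\mu u^2)\ge0,\qquad\Gamma^{-1}\le\Lambda(z^{\mu+e_i})/\Lambda(z^\mu)\le\Gamma.
$$

*Proof.* We homogenize, using the indices $0,\dots,5$. Since $0\oplus H\notin\mathcal D_6^*$, there is a positive definite matrix $Y$ with positive entries and $\langle0\oplus H,Y\rangle<0$.

For $\mu\in\mathbb Z^6$ with coordinate sum $2$, let $\lambda^0_\mu=Y_{ij}$ if $\mu=e_i+e_j$, and let $\lambda^0_\mu=0$ otherwise. With $\xi$ uniform on $\{1,2\}^6$ and $0<t<1$, put
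$$
\lambda^1_\mu=\sqrt t\;\mathbb E[\xi^\mu]\sum_{k=0}^5t^{\mu_k},\qquad\lambda_\mu=\lambda^0_\mu+\lambda^1_\mu>0.
$$
We claim that for small $t$, the slice $(\lambda_{\beta+e_i+e_j})_{ij}$ is positive semidefinite for every $\beta\in\mathbb Z^6$ with coordinate sum $0$.

The slice of $\lambda^1$ is
$$
\sum_kt^{\beta_k+1/2}D_k\,\mathbb E[\xi^\beta\xi\xi^T]\,D_k\succeq0,
$$
where $D_k$ is the identity matrix with its $k$th diagonal entry replaced by $t$. The slice of $\lambda^0$ equals $Y$ at $\beta=0$ and is nonzero for only finitely many other $\beta$. Fix one of these; it has a negative coordinate.

For each $k$ with $\beta_k<0$, the $k$th term above dominates $c_\beta t^{-1/2}(I-e_ke_k^T)$, where $c_\beta>0$ is independent of $t$. If there are two such $k$, their terms together dominate $c_\beta t^{-1/2}I$, which suffices for small $t$. If there is only one, then $\beta+2e_k\ge0$. The $(k,k)$ entry of the slice of $\lambda^0$ is then positive, and a Schur complement proves the claim.

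As $t\to0$, we have $\lambda_{e_i+e_j}\to Y_{ij}$. Fix $t$ so small that the claim holds and $\sum_{i,j\ge1}H_{ij}\lambda_{e_i+e_j}<0$. The ratios $\lambda^1_{\mu+e_i-e_0}/\lambda^1_\mu$ lie in $[t/2,2/t]$, and $\lambda^0$ has finite support. So the corresponding ratios of $\lambda$ are bounded above and away from zero. Setting $z_0=1$ and normalizing gives $\Lambda$. □

**Theorem 3.** *There are absolute constants $c,C>0$ such that for all $n\ge5$, all $r\ge1$, and every multiplier $p$ of degree $r$,*
$$
\operatorname{err}\mathcal Q_n^r(p)\ge\frac cr\exp(-Cr/n).
$$

*Proof.* Fix an absolute constant $\rho>2\Gamma$ with
$$
5(\eta+25\Gamma^2)\log_2\frac{\rho+2\Gamma}{\rho-2\Gamma}\le\frac\eta4. \tag{10}
$$
Let $B=\min\{\lfloor n/5\rfloor,r\}$, $d=\lceil2r/B\rceil$ and $R=\rho^{2d}$. Divide the first $5B$ variables into blocks of five, and set the other variables equal to $1/n$. Then $p$ becomes a nonzero polynomial $f=\sum f_mz^m$ of degree at most $r$, with $f_m\ge0$.

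*Choice of the scaling.* Write $\bar m_i=\min\{m_i,d\}$. For $a\in\{0,\dots,d\}^{5B}$, put
$$
g_a=\sum_{m:\,\bar m=a}f_mR^{|m|-|a|}.
$$
Let $a^*$ maximize $g_a\rho^{\|a\|_2^2}$, and put $\zeta_i=\rho^{2a_i^*}\in[1,R]$. Maximality gives
$$
g_a\zeta^a\le g_{a^*}\zeta^{a^*}\rho^{-\|a-a^*\|_2^2}\le g_{a^*}\zeta^{a^*}\rho^{-\|a-a^*\|_1}. \tag{11}
$$
Call a block *good* if $a_i^*<d$ for all its indices. Since $g_{a^*}>0$, we have $|a^*|\le r$. So at most $r/d\le B/2$ blocks fail to be good.

*The functional.* Let $L$ be the following product functional. On a good block $b$, it sends $z_b^{m_b}$ to $\zeta_b^{m_b}\Lambda(z^{m_b-a_b^*})$. On the other blocks it is evaluation at $\zeta$, and on the remaining variables it is evaluation at $1/n$.

Under each functional $L(z^m\,\cdot)/L(z^m)$, the covariance matrix of $z$ is block diagonal with positive semidefinite blocks. So $L$ is slice positive, and $X=L(p\,zz^T)$ belongs to $\mathcal{TD}_n^r(p)$.

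In a good block, $\Gamma\zeta_i\le R$. Hence multiplying a monomial by $z_i$ multiplies its $L$-value by at most $R$ if $i\le5B$, and by $1/n$ otherwise. This implies
$$
\|X\|_1\le(5BR+1)^2L(f)\le36B^2R^2L(f). \tag{12}
$$
It also implies that, for $\bar m=a$,
$$
L(z^m)\le R^{|m|-|a|}\zeta^a\,\Gamma^{\|a-a^*\|_1}.
$$
Equality holds when $a=a^*$, because any coordinate with $m_i>a_i^*$ then has $\zeta_i=R$ and lies outside the good blocks.

*Concentration.* Draw $m$ with probability $f_mL(z^m)/L(f)$. By the last bound and (11),
$$
\Pr(\bar m=a)\le\frac{\Pr(\bar m=a)}{\Pr(\bar m=a^*)}\le(\Gamma/\rho)^{\|a-a^*\|_1}.
$$
Let $N$ count the good blocks with $m_b\ne a_b^*$. Then $N\le\|\bar m-a^*\|_1$, so Jensen's inequality gives
$$
2^{\mathbb EN}\le\sum_a(2\Gamma/\rho)^{\|a-a^*\|_1}\le\Big(\frac{\rho+2\Gamma}{\rho-2\Gamma}\Big)^{5B}. \tag{13}
$$

*The separating matrix.* Let $M$ be block diagonal, equal to $\operatorname{Diag}(\zeta_b)^{-1}H\operatorname{Diag}(\zeta_b)^{-1}$ on each good block and zero elsewhere. It is copositive, and $\|M\|_\infty\le1$.

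The ratio $\phi(\mu)=\Lambda(z^\mu z^THz)/\Lambda(z^\mu)$ equals $-\eta$ at $\mu=0$ and never exceeds $25\Gamma^2$. By (10) and (13),
$$
\frac{\langle M,X\rangle}{L(f)}=\mathbb E\sum_{b\text{ good}}\phi(m_b-a_b^*)\le-\frac{\eta B}2+(\eta+25\Gamma^2)\,\mathbb EN\le-\frac{\eta B}4.
$$
Combine this with (12), $B\le r$ and $d\le2+18r/n$ to get
$$
\operatorname{err}\mathcal Q_n^r(p)\ge\frac\eta{144BR^2}\ge\frac\eta{144r}\,\rho^{-8-72r/n}.\qquad\square
$$

## 7 Relation with the polyhedral and sum-of-squares hierarchies

The gain in Theorem 2 requires the semidefinite constraints. Without them, (2) is optimal up to a constant.

**Proposition 2.** *If $n\ge2$, every multiplier $p$ of degree $r$ satisfies $\operatorname{err}\mathcal C_n^r(p)\ge1/(16(r+1))$.*

*Proof.* Among the monomials of $p$, choose a tail $(m_3,\dots,m_n)$ of least total degree. Let $c_k$ be the coefficient of the monomial with this tail and $m_1=k$, taken to be zero if there is none. Tensors with a single nonzero free entry, whose index has this tail, collapse to the matrices
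$$
X_k=\begin{pmatrix}c_{k-2}&c_{k-1}\\c_{k-1}&c_k\end{pmatrix}\oplus0.
$$
Across a maximal run of positive coefficients, the numbers $t_k=c_{k-1}/(c_{k-1}+c_k)$ go from $0$ to $1$ in at most $r+1$ steps. Some step therefore satisfies $t_k>1/3$, $t_{k-1}<2/3$ and $t_k-t_{k-1}\ge1/(3(r+1))$.

Scale this $X_k$ so that its two row sums satisfy $\alpha+\beta=1$. From $(1-t_{k-1})\alpha=t_k\beta$ we get $\alpha/\beta\in[1/3,3]$, so $\alpha\beta\ge3/16$. The determinant of the $2\times2$ block is $-\alpha\beta(t_k-t_{k-1})$, and its largest eigenvalue is at most $1$. Its least eigenvalue is thus at most $-1/(16(r+1))$. Since $\mathcal C_n\subseteq\mathcal S_n^+$, Proposition 1 gives the claim. □

Next we show that the larger cones $\mathcal K_n^r(p)$ do not improve the order of the exponent $r/n$. Call a Laurent polynomial $g=\sum g_\mu z^\mu$ in five variables *$\sigma$-flat* if
$$
g_0=1,\qquad0\le g_\mu\le\prod_i\frac{\sigma^{|\mu_i|}}{(|\mu_i|!)^4}\quad\text{for all }\mu.
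$$

**Lemma 4.** *There is $\sigma_0\in(0,1]$ with the following property. Let $g$ be $\sigma_0$-flat, and let $q$ be a polynomial of degree at most two with coefficients in $[0,\sigma_0]$. Then $g(z)(z^THz+q(z))$, with $z=x\circ x$, is not a sum of squares of real Laurent polynomials in $x$.*

*Proof.* Suppose that such representations $\sum_jh_j^2$ exist along a sequence $\sigma\to0$ with $\sigma\le1$. Put $\chi(t)=\sigma^{1/4}(|t|^{1/2}+|t|^{-1/2})$. For $s\ge0$ we have $\sum_ks^{4k}/(k!)^4\le\exp(4s)$. Hence, for real $x$ with nonzero coordinates,
$$
\sum_jh_j(x)^2\le2\prod_i(1+x_i^2)^2\exp(4\chi(x_i)).
$$
On the upper half-plane, let
$$
\Omega(\xi)=(\xi+\mathrm i)^2\exp\Big(3\sigma^{1/4}\big((-\mathrm i\xi)^{1/2}+(-\mathrm i\xi)^{-1/2}\big)\Big),
$$
with principal branches, and use its reflection on the lower half-plane. For real $t\ne0$ we have $|\Omega(t)|^2\ge(1+t^2)^2\exp(4\chi(t))$. Any Laurent polynomial divided by $\Omega$ tends to zero at $0$ and at $\infty$.

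Apply the maximum principle to the vector $(h_j(\xi))_j/\prod_i\Omega(\xi_i)$, one variable at a time. For all complex $\xi$ with nonzero coordinates, this gives
$$
\sum_j|h_j(\xi)|^2\le2\prod_i(1+|\xi_i|)^4\exp(6\chi(\xi_i)).
$$
Let $W_{ab}=\sum_jh_{j,a}h_{j,b}$, for $a,b\in\mathbb Z^5$, be the Gram matrix of the coefficients. Parseval's identity on the torus with radii $R_i>0$ gives
$$
W_{aa}\prod_iR_i^{2a_i}\le2\prod_i(1+R_i)^4\exp(6\chi(R_i)). \tag{14}
$$
Taking $R_i\in\{1/2,2\}$ shows that $|W_{ab}|=O(2^{-\|a\|_1-\|b\|_1})$, uniformly in $\sigma$. Along a subsequence, $W$ therefore converges entrywise to a positive semidefinite array.

By dominated convergence, the limit is a Gram matrix of $(x\circ x)^TH(x\circ x)$. It satisfies (14) with $\chi=0$ for all radii, so it is supported on $a,b\in\{0,1,2\}^5$. This makes $(x\circ x)^TH(x\circ x)$ a sum of squares of polynomials, a contradiction. □

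**Theorem 4.** *There is an absolute constant $C$ such that for $r\ge n\ge5$ and every multiplier $p$ of degree $r$,*
$$
\operatorname{err}\mathcal K_n^r(p)\ge r^{-C}\exp(-Cr/n).
$$

*Proof.* Normalize $p(e)=1$. Under the probability distribution $(p_m)$, some five variables, say the first five, have expected total degree at most $5r/n$. Set the other variables equal to $1$, and call the result $f=\sum f_az^a$.

Let $d=\lceil10r/n+\log_2r\rceil$ and $\rho=16/\sigma_0$. By Markov's inequality, some $a^0$ with $|a^0|<d$ has $f_{a^0}\ge1/(2d^5)$. Let $a^*$ maximize $f_a\rho^{\psi(a)}$, where
$$
\psi(a)=\sum_{i=1}^5\max\{4d-a_i,0\}^2.
$$
We have $\psi(a^0)\ge72d^2$, whereas $\psi(a)\le68d^2$ if some $a_i\ge2d$. Since $\rho^{4d^2}>2d^5$, all $a_i^*$ are less than $2d$.

Put $\zeta_i=\rho^{-2(4d-a_i^*)}\in[\rho^{-8d},1]$. At $a^*+\mu$, the function $\psi$ exceeds its tangent plane at $a^*$ by at least $\sum_i|\mu_i|\min\{|\mu_i|,d\}$. Maximality therefore gives
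$$
f_{a^*+\mu}\,\zeta^\mu\le f_{a^*}\prod_i\rho^{-|\mu_i|\min\{|\mu_i|,d\}}.
$$
For $1\le k\le r$ we have $2^{\min\{k,d\}}\ge k$, so $\rho^{-k\min\{k,d\}}\le\sigma_0^k/(k!)^4$. Hence
$$
g(z)=\frac{f(\zeta\circ z)}{f_{a^*}(\zeta\circ z)^{a^*}}
$$
is $\sigma_0$-flat.

The matrix $M=\rho^{-16d}\operatorname{Diag}(\zeta)^{-1}H\operatorname{Diag}(\zeta)^{-1}\oplus0$ is copositive, with $\|M\|_\infty\le1$. If $M+\epsilon E\in\mathcal K_n^r(p)$ with $\epsilon\ge0$, then
$$
g(z)\big(z^THz+\epsilon\rho^{16d}(n-5+\zeta^Tz)^2\big),\qquad z=x\circ x,
$$
is a sum of squares of Laurent polynomials. Lemma 4 forces $\epsilon\rho^{16d}n^2>\sigma_0$. The claim follows from $5\le n\le r$ and the choice of $d$. □

## 8 An application to standard quadratic programming

For $Q\in\mathcal S_n$, let $\underline q$ and $\overline q$ be the minimum and maximum of $x^TQx$ on the standard simplex. A multiplier $p$ gives the semidefinite bound
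$$
q(p)=\sup\{\lambda\mid Q-\lambda E\in\mathcal Q_n^r(p)\}\le\underline q.
$$
We say that $p$ has *relative accuracy* $\epsilon$ if $\underline q-q(p)\le\epsilon(\overline q-\underline q)$ for every $Q\in\mathcal S_n$.

**Corollary 1.** *For $n\ge5$ and $0<\epsilon\le1$, the least degree $r\ge1$ of a multiplier with relative accuracy $\epsilon$ is*
$$
\Theta\Big(n\log\Big(1+\frac1{n\epsilon}\Big)\Big),
$$
*with absolute implied constants.*

*Proof.* The matrix $M=Q-\underline qE$ is copositive. Evaluating its quadratic form at the vertices and edge midpoints of the simplex gives $\|M\|_\infty\le2(\overline q-\underline q)$. So $p$ has relative accuracy $2\operatorname{err}\mathcal Q_n^r(p)$.

Conversely, a copositive $Q$ with $\|Q\|_\infty\le1$ has $0\le\underline q\le\overline q\le1$. Relative accuracy $\epsilon$ therefore implies $\operatorname{err}\mathcal Q_n^r(p)\le\epsilon$.

It remains to invert the bounds of Theorems 2 and 3. With $s=r/n$, this follows from
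$$
\frac{\exp(as)-1}a\le s\exp(as)\le\exp((a+1)s)-1\qquad(a>0,\ s\ge0).
$$
Rounding $r$ up to an integer affects only the constants, since $n\log(1+1/(n\epsilon))\ge\log2$. □

For $\epsilon\ge1/n$ this degree is of order $1/\epsilon$, as in [BK02]. For $\epsilon\le n^{-2}$ it is of order $n\log(1/\epsilon)$.

## 9 Conclusion and future work

Changing only the weights in Dong's semidefinite tensor hierarchy gives exponential convergence. For $n\ge5$, the bounds (1) determine the best possible error up to absolute constants in the prefactor and the exponent.

Several questions remain. We do not know the best constant in the exponent, or whether a much smaller power than $K+1$ suffices in (8). The latter would help decide whether these weights are useful at computable levels. We also do not know whether the factor $r^{-C}$ in Theorem 4 can be replaced by $c/r$.
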